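\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Rgt}{\mathsf{Rgt}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\exit}{\mathsf{exit}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Learning exactly incentive compatible dynamic mechanisms\\ from polynomially many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the sample complexity of mechanism design when the private types of several agents evolve as controlled Markov chains whose laws are accessible only through a simulator. Sample-based methods for such problems have offered approximate incentive compatibility. The known reductions from approximate to exact Bayesian incentive compatibility (BIC) cover a single period and use a number of samples polynomial in the number of types. For downward-closed environments we construct a mechanism that is exactly BIC under every transition law and whose revenue is within $\varepsilon$ of the optimum for the true law. Its expected number of samples is polynomial in the horizon, the number of agents, the size of the factored transition model and $1/\varepsilon$, even when there are exponentially many types. For welfare we obtain a similar result under arbitrary feasibility constraints and with ex post incentives. The proofs combine entropy-regularized dynamic programming with an unbiased estimator of smooth functionals that never strays far from the range of the functional. The mechanisms draw samples while they run, and we show that exponentially many samples are otherwise necessary, already for one agent and two periods.
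\end{abstract}

\section{Introduction}

Learning mechanisms from samples is by now a standard way to relax the assumption that the designer knows the distribution of the agents' private information \cite{cole}. For a one-shot auction of $m$ independent items, polynomially many samples suffice to learn a nearly optimal mechanism that is approximately Bayesian incentive compatible (BIC) \cite{gw}, and this extends to graphical models \cite{brustle}. Exact incentives are harder to obtain, because the incentive constraints themselves involve the unknown distribution. They can be restored by matching each agent to a surrogate type \cite{hkm,bei,dw,rw}. This can be done from samples using Bernoulli factories \cite{dhkn,cai}, at a cost polynomial in the number of types and thus exponential in $m$. Gonczarowski and Weinberg \cite[Open Problem 1]{gw} ask whether exactness can be had from polynomially many samples.

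We consider this question for \emph{dynamic} mechanisms, in which private information changes over time and responds to past allocations. When the transition laws are known, welfare is maximized by the dynamic pivot and team mechanisms \cite{bv,as}. Revenue is understood under conditions that validate a first-order approach \cite{pst}, and these conditions often fail \cite{bl}. When the laws must be sampled, the available guarantees are approximate. Sparse sampling gives an approximately BIC online mechanism \cite{psy}, and reinforcement learning gives approximately truthful dynamic VCG mechanisms in related models \cite{lyu,qiu}.

Two obstacles separate this setting from the one-period case. First, the value of a report depends on the later behavior of the mechanism. Nesting the sampler of \cite{dhkn} to simulate that behavior multiplies the cost in every period. Second, a surrogate must now be a whole process, generated online with the right law. We know of no reduction from approximate to exact BIC for several agents with evolving types, even when the laws are known. We overcome both obstacles and obtain the following results.

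\subsection{Main Contributions}
\begin{enumerate}
\item In Lemma \ref{lem:debias} and Proposition \ref{prop:exact} we show how to execute the entropy-regularized optimal policy of an unknown factored Markov decision process \emph{exactly}, with an expected number of samples polynomial in the horizon.

\item In Theorem \ref{thm:transform} we turn any dynamic mechanism with bounded prices for a downward-closed environment into an exactly BIC one. If none of the $n$ agents could gain more than $\delta$ by deviating over $H$ periods, the revenue loss is at most $2n\sqrt{H\delta}+\varepsilon$. The same construction makes an arbitrary allocation policy exactly BIC at a welfare loss of $\varepsilon$.

\item In Theorem \ref{thm:revenue} we deduce that polynomially many samples suffice for exact BIC and revenue within $\varepsilon$ of the optimal dynamic mechanism.

\item In Theorem \ref{thm:welfare} we obtain nearly optimal welfare with exact ex post incentives and no assumption on the feasible set. Theorem \ref{thm:lower} shows that exponentially many samples are needed if the learned mechanism has to be fixed in advance.
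\end{enumerate}
As in \cite{gw}, the results concern samples and not running time. As in \cite{hkm,dhkn,cai}, the samples drawn during the run are hidden from the agents, and incentives hold in expectation over them.

\section{Problem Set-Up and Preliminaries}\label{sec:setup}

We write $\norm{\cdot}$ for the maximum norm and $\Delta_K$ for the set of distributions on $[K]$. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.

\subsection{Dynamic Environments}\label{sec:env}

There are $n$ agents and $H$ periods. In each period agent $i$ privately learns a type $t\in T=[K]^m$, where $K\ge2$. She then receives an outcome $o$ from a finite set $O_i$, worth a known amount $v_i(t,o)\in[0,1]$. Her utility is her total value minus her total payment. The $n\times H$ array of outcomes must lie in a known nonempty set $\cF$.

\begin{definition}
The environment is \emph{downward closed} if each $O_i$ contains an outcome $\bot$ of value zero, and $\cF$ is closed under replacing entries by $\bot$.
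\end{definition}

An agent's \emph{context} $\xi$ is her previous type and outcome, or $\varnothing$ in the first period. Given the past, the new types of the agents are independent, each with a factored law \cite{kk}
\[
P_p(t'\mid\xi)=\prod_{j=1}^m p_{e(j,\xi)}(t'_j),\qquad p=(p_1,\dots,p_d)\in\cS:=(\Delta_K)^d\subset\mathbb{R}^D,\quad D=dK .
\]
Each agent has her own known map $e$ onto $[d]$ and her own unknown parameter $p^i\in\cS$. We write $\bp=(p^1,\dots,p^n)$. A \emph{sample} is a draw from $P_{p^i}(\cdot\mid\xi)$ for an agent and a context of our choice. One sample therefore provides a draw from any desired factor $p^i_e$.

An arbitrary controlled chain on $K$ states has $m=1$ and $d=1+K|O_i|$. For a second example, take $m$ items, each with one of $K$ value levels that evolves according to whether the agent received the item. Then $d=m(2K+1)$, while there are $K^m$ types.

\subsection{Mechanisms and Incentives}

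In every period a mechanism collects a reported type from each agent and then chooses outcomes and integrable payments, possibly at random. An agent observes her own types, outcomes and payments. Her strategy may depend on $\bp$.

\begin{definition}
Fix $\bp$. In each of the following conditions the other agents report truthfully.
\begin{itemize}
\item A mechanism is \emph{BIC} if truthful reporting maximizes each agent's expected utility over all strategies. It is \emph{individually rational} (IR) if this utility, conditioned on her first type, is almost surely nonnegative.
\item It is \emph{sequentially truthful} if, after every history of an agent's observations and reports, truthful reporting maximizes her expected continuation utility, and the maximum is nonnegative.
\item It is \emph{ex post sequentially truthful} if this remains so when she also sees all past outcomes and the past and current types of the others.
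\end{itemize}
\end{definition}

Sequential truthfulness implies BIC and IR. Our revenue benchmark $\OPT(\bp)$ is the supremum of the expected revenue over all mechanisms that are BIC and IR for $\bp$. We write $\Val_i(M,\bp)$ and $\Rev_i(M,\bp)$ for the expected total value and payment of agent $i$ under truthful play. Omitting the index means summing over the agents.

The inputs to our reduction have the following form.

\begin{definition}
A \emph{priced mechanism} $M$ consists of a feasible randomized allocation policy, which is a function of the reports and the past outcomes, and of prices $q_i(\sigma,s)\in[0,H]$. Here $s$ is agent $i$'s current report and $\sigma$ lists her past reports and outcomes. Her \emph{regret} $\Rgt_i(M,\bp)\ge0$ is her largest expected gain over truthful reporting, when she may misreport and may also exit at the start of any period after seeing her type. After exiting she receives and pays nothing.
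\end{definition}

\section{Analysis Overview}\label{sec:overview}

The plan is to design a mechanism that is exactly truthful for $\bp$ and depends smoothly on $\bp$, and then to run it exactly without knowing $\bp$. This section develops the tools for one agent, in three steps. Their proofs are in the appendix.

The first step is an estimator for smooth functions of the parameter.

\begin{definition}
A function $f:\cS\to\mathbb{R}$ is \emph{$(\rho,R)$-analytic} if for every $p\in\cS$ there is a holomorphic function on $\{z\in\mathbb{C}^D:\norm{z-p}<\rho\}$ that is bounded by $R$ and agrees with $f$ on the points of $\cS$ in this set.
\end{definition}

\begin{lemma}\label{lem:debias}
Let $f$ be $(\rho,R)$-analytic, with $\rho\le1$, and let $0<\delta\le R$. There is an estimator $Z$ such that, for every $p\in\cS$,
\[
\E Z=f(p),\qquad\text{and always}\qquad \min_{\cS}f-\delta\le Z\le\max_{\cS}f+\delta .
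\]
Its expected number of samples is $\lesssim dR\log(2D)/(\delta\rho^2)$.
\end{lemma}

The proof combines the hypergeometric averaging of Nacu and Peres \cite{np}, the jackknife \cite{quen} and randomized telescoping \cite{rg,bg}. The link between higher smoothness and faster simulation is due, for one coin, to Holtz, Nazarov and Peres \cite{hnp}. Because $Z$ has a controlled range, it yields a Bernoulli factory \cite{ko} in many parameters \cite{pls} with polynomial cost.

\begin{corollary}\label{cor:coins}
In the setting of Lemma \ref{lem:debias}, if $\delta\le f\le1-\delta$, then one copy of $Z$ suffices to flip a coin of bias $f(p)$. If $f\ge\delta$, then on average $2R$ copies suffice to flip a coin of bias $e^{-f(p)}$.
\end{corollary}

The second step is to show that regularized value functions are analytic, with a radius that is only polynomially small in $H$.

\begin{definition}
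A \emph{decision problem} is played for $H$ periods by one agent whose types are as in Section \ref{sec:env}. The history $\sigma$ lists her past actions and outcomes. At $\sigma$ she sees her type and picks one of at most $e^\ell$ actions, where $\ell\ge1$. Action $a$ has a known price $c(\sigma,a)\ge0$, and some action has price zero. The action $\exit$, if available, ends the play. Any other action yields an outcome drawn from a known kernel $X(\cdot\mid\sigma,a)$.
\end{definition}

Fix $\eta\in(0,1/2]$ and put $\tau=\eta/\ell$. The soft Bellman equations \cite{ziebart} are
\begin{align*}
B_p(\sigma,t,a)&=\sum_oX(o\mid\sigma,a)\Big[v(t,o)+\sum_{t'}P_p(t'\mid t,o)\,V_p(\sigma ao,t')\Big],\\
V_p(\sigma,t)&=\tau\log\sum_a e^{(B_p(\sigma,t,a)-c(\sigma,a))/\tau},\\
\Gamma_p(a\mid\sigma,t)&=e^{(B_p(\sigma,t,a)-c(\sigma,a)-V_p(\sigma,t))/\tau},
\end{align*}
with $B_p=0$ for $a=\exit$ and $V_p=0$ after period $H$. Backward induction gives $0\le B_p,V_p\le H(1+\eta)\le2H$. By the Gibbs variational principle, every distribution $\Gamma$ on actions satisfies
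\begin{equation}\label{eq:gibbs}
\sum_a\Gamma(a)\big[B_p(\sigma,t,a)-c(\sigma,a)-\tau\log\Gamma(a)\big]\le V_p(\sigma,t),
\end{equation}
with equality for $\Gamma=\Gamma_p(\cdot\mid\sigma,t)$. Consequently
\[
U_p:=\sum_tP_p(t\mid\varnothing)V_p(\varnothing,t)
\]
is the maximum, over policies, of the expected value minus the expected price plus an entropy bonus that lies in $[0,H\eta]$. The maximum is attained by $\Gamma_p$. We write $W_p$ for the expected total value collected by $\Gamma_p$ under $p$.

\begin{lemma}\label{lem:analytic}
Let $L_0=10H^2mK$ and $p\in\cS$. Each of the functions $B$ and $V$ extends holomorphically to $\norm{z-p}<\tau/(4HL_0)$, where
\[
|B_z-B_p|\le L_0\norm{z-p},\qquad|V_z-V_p|\le L_0\norm{z-p}.
\]
In particular, they are $L_0$-Lipschitz on $\cS$.
\end{lemma}

These bounds do not involve the prices, which may be very large.

The third step deals with the possibly exponential number of actions, by rejection sampling from the policy of an estimated model. Define
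\[
\gamma=\frac{\eta}{HK(m+2L_0/\tau)},\qquad L=H\Big(\frac m\gamma+\frac{2L_0}\tau\Big),\qquad\rho=\frac{\eta}{DL^2},\qquad N_0=\Big\lceil\frac{DL^2}{\eta^2}\Big\rceil .
\]
These numbers and their inverses are at most $\poly(H,m,K,d,\ell,1/\eta)$, and $\rho\le1/(2L)\le\tau/(4HL_0)$. A \emph{pilot} consists of $N_0$ draws from each factor. Let $\bar p\in\cS$ be its empirical frequencies, and set
\[
\hat p=\frac{\bar p+\gamma}{1+K\gamma}\in\cS,\qquad\Lambda(p)=4\eta+\frac{L^2}{4\eta}\sum_{e,k}\big(p_e(k)-\bar p_e(k)\big)^2 .
\]
The polynomial $\Lambda$ bounds the log-likelihood ratio of $p$ to $\hat p$, however inaccurate the pilot may be. To state this, give a partial play $(t_1,a_1,o_1,\dots,t_h,a_h)$, with contexts $\xi_k$ and histories $\sigma_k$, the weight
\[
\omega_p=\prod_{k=1}^hP_p(t_k\mid\xi_k)\,\Gamma_p(a_k\mid\sigma_k,t_k).
\]

\begin{lemma}\label{lem:ratio}
For every pilot, every decision problem, every $p\in\cS$ and every complex $z$ with $\norm{z-p}<\rho$:
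\begin{enumerate}
\item[(i)] $2HL_0\norm{p-\hat p}/\tau\le\Lambda(p)-2\eta$ and $|\Lambda(z)-\Lambda(p)|\le1$;
\item[(ii)] $|\omega_z|\le e^{\Lambda(p)-2\eta+L\norm{z-p}}\,\omega_{\hat p}$, and the same holds if the factors $\Gamma$ are left out of $\omega$.
\end{enumerate}
If the pilot is drawn from $p$, then $\E\Lambda(p)\le5\eta$ and $\E e^{\Lambda(p)}\le3e^2$.
\end{lemma}

\begin{proposition}\label{prop:exact}
Fix a pilot and a decision problem, which may depend on the pilot. Using fresh samples from an unknown $p\in\cS$, one can
\begin{enumerate}
\item[(a)] flip a coin of bias $e^{-\Lambda(p)}$,
\item[(b)] draw an action with law exactly $\Gamma_p(\cdot\mid\sigma,t)$, and
\item[(c)] produce unbiased estimates of $B_p(\sigma,t,a)$ and $V_p(\sigma,t)$ that lie in $[-1,2H+1]$.
\end{enumerate}
Each operation uses at most $e^{\Lambda(p)}\poly(H,m,K,d,\ell,1/\eta)$ samples in expectation.
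\end{proposition}

\section{Revenue in Downward-Closed Environments}\label{sec:revenue}

We first note that priced mechanisms suffice for the benchmark. The proof moves payments between periods using a potential, as in reward shaping \cite{ng}.

\begin{lemma}\label{lem:normal}
For every mechanism that is BIC and IR for $\bp$, there is a priced mechanism $M^*$ with at least the same revenue and $\Rgt(M^*,\bp)=0$.
\end{lemma}

Now draw a pilot for each agent, giving $\hat\bp$. Fix $\kappa\in(0,1]$ and a priced mechanism $M$, which may depend on the pilots. We place a \emph{proxy} between each agent and the allocation policy of $M$. The proxy acts optimally for its agent, yet its messages have exactly the law of truthful reports under $\hat\bp$. This is a dynamic form of the surrogates of \cite{hkm,bei}, and it can be viewed as an entropy-regularized causal transport \cite{causal} from types to messages. The discount on prices used below is from \cite{dw,rw}, and the entropy term in the payments is from \cite{hk,dhkn}.

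\subsection{Tolls}

The probability of a play is a product of one factor for the policy and one factor for each agent, which involves only her own types, messages and outcomes. Summing out the variables of the other agents gives two facts.
\begin{enumerate}
\item[(F1)] Given everything on agent $i$'s side up to her current message $s$, her outcome has a law $X(\cdot\mid\sigma,s)$. It depends only on $s$ and on the list $\sigma$ of her past messages and outcomes, and not on her strategy.
\item[(F2)] This kernel depends on another agent only through the probability with which that agent's side sends each sequence of messages when fed each sequence of outcomes.
\end{enumerate}
Fix $i$, write $p=p^i$, and let $X$ be the kernel obtained when the others are truthful under $\hat\bp$. Let $X(\sigma)$ be the product of the outcome probabilities along $\sigma$. We consider only histories with $X(\sigma)>0$. All entries of $\hat\bp$ are positive, so no other history can occur, whatever messages the others send.

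Agent $i$'s decision problem has kernel $X$, actions $T\cup\{\exit\}$, $\ell=\log(1+K^m)$, and prices
\[
c(\sigma,s)=(1-\kappa)q_i(\sigma,s)+g(\sigma,s),\qquad c(\sigma,\exit)=0,
\]
for tolls $g\ge0$ to be chosen. For $\sigma=(s_1,o_1,\dots,s_{h-1},o_{h-1})$ and $s=s_h$, define
\[
Q(\sigma,s)=\prod_{k=1}^hP_{\hat p}(s_k\mid s_{k-1},o_{k-1}),\qquad r_p(\sigma,s)=\sum_{t_1,\dots,t_h}\omega_p(t_1,s_1,o_1,\dots,t_h,s_h),
\]
where the first context is $\varnothing$. When the outcomes in $\sigma$ are fed in, $Q$ is the probability of the messages $s_1,\dots,s_h$ under truthful reporting and $\hat p$. Likewise $r_p$ is their probability under $\Gamma_p$ and $p$.

\begin{lemma}\label{lem:tolls}
There are tolls $g\ge0$, determined by $M$ and the pilots, such that $r_{\hat p}\le Q$ everywhere and
\begin{align*}
W_{\hat p}-U_{\hat p}&\ge\Rev_i(M,\hat\bp)-\Rgt_i(M,\hat\bp)/\kappa-\kappa H-H\eta/\kappa,\\
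W_{\hat p}&\ge\Val_i(M,\hat\bp)-(1/\kappa-1)\Rgt_i(M,\hat\bp)-H\eta/\kappa .
\end{align*}
\end{lemma}

We fix these tolls. By Lemma \ref{lem:ratio}(ii), for \emph{every} $p\in\cS$,
\begin{equation}\label{eq:alpha}
\alpha_p(\sigma,s):=e^{-\Lambda(p)}\,\frac{r_p(\sigma,s)}{Q(\sigma,s)}\le e^{-2\eta}\le1-\eta .
\end{equation}

\subsection{The Mechanism}

The mechanism $M'$ runs the allocation policy of $M$ on the messages of the proxies. The proxy of agent $i$ records in $\sigma$ its own messages and the outcomes returned by the policy. It uses fresh samples for every operation, and proceeds as follows.
\begin{enumerate}
\item At the start, declare the agent \emph{active} with probability $e^{-\Lambda(p)}$, and \emph{inactive} otherwise.
\item When an active agent reports $t$, draw $a\sim\Gamma_p(\cdot\mid\sigma,t)$ and charge her an unbiased estimate of
\begin{equation}\label{eq:pay}
B_p(\sigma,t,a)-V_p(\sigma,t)=c(\sigma,a)+\tau\log\Gamma_p(a\mid\sigma,t).
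\end{equation}
If $a\in T$, send the message $a$ and give her the outcome returned by the policy. If $a=\exit$, she is inactive from this period on.
\item In a period in which she is inactive, send a message $s$ drawn with probability proportional to $Q(\sigma,s)(1-\alpha_p(\sigma,s))$. Give her $\bot$ and charge nothing further.
\end{enumerate}
The resulting outcomes are feasible by downward closure. Step 3 supplies exactly the probability that active agents leave unused.

\begin{proposition}\label{prop:truthful}
For every $\bp$ and every value of the pilots, $M'$ is sequentially truthful. When the others are truthful, an active agent faces exactly her decision problem, with kernel $X$. Whatever the reports, $M'$ can be run with $\poly(n,H,m,K,d,1/\eta)$ samples in expectation, pilots included.
\end{proposition}

In particular, the pilots may be made public. It remains to bound the losses.

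\begin{theorem}\label{thm:transform}
Let the environment be downward closed, let $M$ be a priced mechanism, and let $\kappa,\varepsilon\in(0,1]$. There is a mechanism $M'$ that, for every $\bp$, is sequentially truthful, uses $\poly(n,H,m,K,d,1/\kappa,1/\varepsilon)$ samples in expectation, and satisfies
\begin{align*}
\Rev(M',\bp)&\ge\Rev(M,\bp)-\Rgt(M,\bp)/\kappa-\kappa nH-\varepsilon,\\
\Val(M',\bp)&\ge\Val(M,\bp)-(1/\kappa-1)\Rgt(M,\bp)-\varepsilon .
\end{align*}
In particular, if every agent's regret is at most $\delta\in(0,H]$, then $\kappa=\sqrt{\delta/H}$ gives a revenue loss of at most $2n\sqrt{H\delta}+\varepsilon$. For any $M$, the choice $\kappa=1$ gives a welfare loss of at most $\varepsilon$.
\end{theorem}

\begin{proof}
Use the construction above with $\eta=\kappa\varepsilon/(55n^2H^2)$. By Proposition \ref{prop:truthful} only the two inequalities need proof. Condition on the pilots. Let $\Lambda_i$ be agent $i$'s function $\Lambda$ evaluated at $p=p^i$, and let $\Lambda_\Sigma=\sum_i\Lambda_i$.

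A truthful agent who starts active has expected value $W_p$ and expected utility $U_p$, so she pays $W_p-U_p$ on average. If two probability measures satisfy $\mu\le e^\lambda\nu$, their total variation distance is at most $\lambda$. Lemmas \ref{lem:analytic} and \ref{lem:ratio} therefore give
\[
|W_p-W_{\hat p}|\le H\Lambda_i,\qquad|U_p-U_{\hat p}|\le2H\Lambda_i+L_0\norm{p-\hat p}\le3H\Lambda_i .
\]
She starts inactive with probability at most $\Lambda_i$, and both $W_p$ and $W_p-U_p$ are at most $H$. By Lemma \ref{lem:tolls}, her expected payment and value given the pilots are respectively at least
\begin{equation}\label{eq:cond}
\begin{aligned}
&\Rev_i(M,\hat\bp)-\Rgt_i(M,\hat\bp)/\kappa-\kappa H-H\eta/\kappa-5H\Lambda_i,\\
&\Val_i(M,\hat\bp)-(1/\kappa-1)\Rgt_i(M,\hat\bp)-H\eta/\kappa-2H\Lambda_i .
\end{aligned}
\end{equation}

Next take any priced mechanism and any strategies. By the second part of Lemma \ref{lem:ratio}(ii), the laws of the play under $\bp$ and $\hat\bp$ are within $\Lambda_\Sigma$ in total variation. An agent's total value lies in $[0,H]$ and her total payment in $[0,H^2]$. Replacing $\hat\bp$ by $\bp$ thus changes
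\begin{equation}\label{eq:switch}
\Val_i\text{ by at most }H\Lambda_\Sigma,\qquad\Rev_i\text{ by at most }H^2\Lambda_\Sigma,\qquad\Rgt_i\text{ by at most }4H^2\Lambda_\Sigma .
\end{equation}
Since $\eta\le\Lambda_i\le\Lambda_\Sigma$, the error terms involving these three quantities add up to at most $11H^2\Lambda_\Sigma/\kappa$ for each agent. Sum over the agents and use $\E\Lambda_\Sigma\le5n\eta$. The total is at most $55n^2H^2\eta/\kappa=\varepsilon$.
\end{proof}

Choosing $M$ from the pilots gives our main result.

\begin{theorem}\label{thm:revenue}
For every downward-closed environment and $\varepsilon\in(0,1]$ there is a mechanism $M'$ that, for every $\bp$, is sequentially truthful, uses $\poly(n,H,m,K,d,1/\varepsilon)$ samples in expectation, and satisfies
\[
\Rev(M',\bp)\ge\OPT(\bp)-\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $\kappa=\varepsilon/(2nH)$ and $\eta=\kappa\varepsilon/(110n^2H^2)$. After drawing the pilots, let $M$ maximize $\Rev(M,\hat\bp)-\Rgt(M,\hat\bp)/\kappa$. The maximum exists because this is a continuous function on the compact set of priced mechanisms. Construct $M'$ from $M$. Proposition \ref{prop:truthful} and \eqref{eq:cond} still apply.

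Let $M^*$ be any priced mechanism with $\Rgt(M^*,\bp)=0$. Sum the first line of \eqref{eq:cond} over the agents. By the choice of $M$, the sum does not increase if $M$ is replaced by $M^*$. Applying \eqref{eq:switch} to $M^*$ and taking expectations as before gives
\[
\Rev(M',\bp)\ge\Rev(M^*,\bp)-\kappa nH-55n^2H^2\eta/\kappa=\Rev(M^*,\bp)-\varepsilon .
\]
Lemma \ref{lem:normal} completes the proof.
\end{proof}

\section{Welfare in General Environments}\label{sec:welfare}

When the goal is optimal welfare, no proxies are needed. We apply Proposition \ref{prop:exact} to all agents at once and charge regularized versions of the pivot payments of \cite{bv}. This covers public decisions, from which nobody can be excluded. Let $\OPT_W(\bp)$ be the largest expected total value of a feasible policy that observes the types as they arrive, and let $\ell=\max\{1,\sum_i\log|O_i|\}$.

\begin{theorem}\label{thm:welfare}
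For every environment and $\varepsilon\in(0,1]$ there is a mechanism that, for every $\bp$, is ex post sequentially truthful, has nonnegative expected payments in every period, and has welfare at least $\OPT_W(\bp)-\varepsilon$. It uses $\poly(n,H,m,K,d,\ell,1/\varepsilon)$ samples in expectation.
\end{theorem}

For $H=1$ the VCG mechanism achieves this with no samples. One might hope that for larger $H$ it suffices to learn a mechanism in advance. Call an algorithm an \emph{offline learner} if it draws samples and then outputs a fully specified, possibly randomized, mechanism that has no further access to samples.

\begin{theorem}\label{thm:lower}
For every $m\ge5$ there is a downward-closed environment with $n=1$ and $H=K=d=2$ with the following property. Suppose that, for every $\bp$, an offline learner outputs with probability at least $2/3$ a mechanism that is BIC for $\bp$ and has welfare at least $\OPT_W(\bp)-1/256$. Then for some $\bp$ its expected number of samples is $\gtrsim4^m$.
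\end{theorem}

In this environment Theorem \ref{thm:welfare} uses $\poly(m)$ samples, so hidden samples give an exponential saving.

\section{Open Problems and Conclusion}

\paragraph{Worst-Case Sample Size.} Our mechanisms use a random number of samples, with polynomial mean but no fixed upper bound. We do not know whether a polynomial number of samples suffices in the worst case. We have also made no attempt to optimize the degree of the polynomial.

\paragraph{Participation and Disclosure.} Our agents never wish to leave, but their realized utility can be negative, and so can individual payments. It is open whether Theorem \ref{thm:revenue} has an analogue in which realized utilities must be nonnegative. That theorem also uses the assumption that an agent does not see the outcomes of the others, since these could reveal who is active.

\paragraph{Computation.} The tolls are indexed by histories, so computing them takes time exponential in $H$. It would be useful to identify classes of policies for which they have a short description.

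\paragraph{Conclusion.} With a simulator for the type processes, exact incentives and nearly optimal revenue or welfare can be achieved together from polynomially many samples in expectation. Estimation error affects the objective, but it has no effect on truthfulness.

\appendix

\section{Proofs From Section \ref{sec:overview}}

\subsection{Proof of Lemma \ref{lem:debias}}

\begin{proof}
Let $F_k\in\cS$ be the empirical frequencies of the first $k$ draws from each factor, with all draws independent. For $k<k'$ put
\[
f_{k|k'}=\E[f(F_k)\mid F_{k'}].
\]
Given $F_{k'}$, the first $k$ draws from each factor are a sample without replacement from its first $k'$ draws. Hence $f_{k|k'}$ can be computed without knowing $p$.

Condition on $F_{k'}$ and let $u=F_k-F_{k'}$. Then $u$ has mean zero and covariance
\[
\frac{k'-k}{k(k'-1)}\,\Sigma ,
\]
where $\Sigma$ is block diagonal, with the block $\mathrm{diag}(y)-yy^\top$ for each factor $y$ of $F_{k'}$. Hoeffding's inequality holds without replacement \cite{hoeff}, so $\mathbb{P}(\norm u>x)\le2De^{-2kx^2}$. Integrating gives $\E\norm u^r\lesssim(\log(2D)/k)^{r/2}$ for $r=2,3$.

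The segment from $F_{k'}$ to $F_k$ lies in $\cS$. By Cauchy's estimate at each of its points, the $r$th derivative of $x\mapsto f(F_{k'}+xu)$ on $[0,1]$ is at most $r!R(\norm u/\rho)^r$ in absolute value. Put $\zeta_k=\log(2D)/(\rho^2k)$. Taylor's theorem, to first and to second order, gives
\begin{align}
|f_{k|k'}-f(F_{k'})|&\lesssim R\zeta_k,\label{eq:t1}\\
\Big|f_{k|k'}-f(F_{k'})-\frac{k'-k}{k(k'-1)}A\Big|&\lesssim R\zeta_k^{3/2}.\label{eq:t2}
\end{align}
Here $A=\frac12\mathrm{tr}(\Sigma\nabla^2f(F_{k'}))$ is computed from the local extension of $f$ and does not depend on $k$. Both bounds hold for every value of $F_{k'}$.

Define
\[
Y_k=2f(F_{4k})-3f_{2k|4k}+f_{k|4k}.
\]
The coefficient of $A$ in \eqref{eq:t2} is $1/(4k-1)$ for $f_{2k|4k}$ and $3/(4k-1)$ for $f_{k|4k}$. Thus both the constant terms and the terms in $A$ cancel, and always $|Y_k|\lesssim R\zeta_k^{3/2}$.

Let $N=\lceil CR\log(2D)/(\delta\rho^2)\rceil$ for a large universal $C$. Draw an independent integer $J\ge0$ with probabilities $\pi_j=(1-2^{-3/2})2^{-3j/2}$, and return
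\[
Z=2f(F_{2N})-f_{N|2N}+Y_{2^JN}/\pi_J .
\]
By \eqref{eq:t1} and the bound on $Y_k$, we always have $|Z-f(F_{2N})|\lesssim R\zeta_N+R\zeta_N^{3/2}$. Since $\zeta_N\le\delta/(CR)\le1$, taking $C$ large gives $|Z-f(F_{2N})|\le\delta$. This proves the claim on the range.

Let $a_k=2\E f(F_{2k})-\E f(F_k)$. The first two terms of $Z$ together have mean $a_N$, and $\E Y_k=a_{2k}-a_k$. Since $f$ is continuous on $\cS$, the law of large numbers gives $a_k\to f(p)$. Therefore
\[
\E Z=a_N+\sum_{j\ge0}(a_{2^{j+1}N}-a_{2^jN})=f(p).
\]
Finally, $Z$ uses $4\cdot2^JNd$ samples, and $\E2^J\le\sum_j2^{-j/2}<4$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:coins}}

\begin{proof}
In the first case $Z\in[0,1]$, so we flip a coin of bias $Z$. In the second case $Z\in[0,2R]$, so one copy gives a coin of bias $f(p)/(2R)$. As in \cite{dhkn}, flip a Poisson number of independent such coins, with mean $2R$. The probability of seeing no head is $e^{-f(p)}$.
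\end{proof}

\subsection{Proof of Lemma \ref{lem:analytic}}

\begin{proof}
Let $\beta=2mK\norm{z-p}$, so that $5H^2\beta=L_0\norm{z-p}<\tau/(4H)$. Expanding the product that defines $P_z$ gives
\[
\sum_{t'}|P_z(t'\mid\xi)-P_p(t'\mid\xi)|\le(1+K\norm{z-p})^m-1\le\beta .
\]
We also use the following bound. If $\Gamma$ is a distribution and $w_a\in\mathbb{C}$ satisfy $|w_a|\le x\le1/4$, then $|\sum_a\Gamma(a)e^{w_a}-1|\le e^x-1<1$. The principal logarithm of the sum is therefore defined, and
\begin{equation}\label{eq:log}
\Big|\log\sum_a\Gamma(a)e^{w_a}\Big|\le-\log(2-e^x)\le x+2x^2 .
\end{equation}
For the last step, the power series of $-\log(2-e^x)$ starts with $x$ and has nonnegative coefficients, so it is enough to check $x=1/4$.

Working backward in time, define $B_z$ by the Bellman equation and set
\[
V_z=V_p+\tau\log\sum_a\Gamma_p(a)e^{(B_z(a)-B_p(a))/\tau},
\]
where the arguments $\sigma,t$ are suppressed. For $z\in\cS$ this agrees with the original definition. We claim that, with $k\le H$ periods remaining, these functions are holomorphic and within
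\[
E_k=3H\beta k\Big(1+\frac1{2H}\Big)^k\le3\sqrt e\,H^2\beta\le5H^2\beta
\]
of their values at $p$. For $k=0$ there is nothing to prove. Assume the claim for $k-1$. Since $V_p\le2H$ and $E_{k-1}\le1$,
\[
|B_z-B_p|\le(1+\beta)E_{k-1}+2H\beta\le E_{k-1}+3H\beta\le\frac{E_k}{1+1/(2H)}\le\frac\tau{4H}.
\]
So \eqref{eq:log} applies with $x\le1/(4H)$. It shows that $V_z$ is holomorphic and that $|V_z-V_p|\le E_k$, which completes the induction. The Lipschitz bound follows by subdividing segments in the convex set $\cS$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ratio}}

\begin{proof}
Put $x=\norm{p-\bar p}$ and $y=\norm{z-p}$. From $Lx\le\eta+L^2x^2/(4\eta)$ we get
\begin{equation}\label{eq:amgm}
\eta+Lx\le\Lambda(p)-2\eta .
\end{equation}
We have $\norm{\hat p-\bar p}\le K\gamma$, and so $2HL_0\norm{p-\hat p}/\tau\le(2HL_0/\tau)(K\gamma+x)\le\eta+Lx$. Also $|\Lambda(z)-\Lambda(p)|\le3D\rho L^2/(4\eta)\le1$. This proves (i).

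Entrywise,
\[
|z|\le\bar p+x+y\le(\bar p+\gamma)\Big(1+\frac{x+y}\gamma\Big)\le\hat p\,e^{K\gamma+(x+y)/\gamma}.
\]
Writing $\log\Gamma_z=(B_z-c-V_z)/\tau$, Lemma \ref{lem:analytic} gives
\begin{equation}\label{eq:logratio}
|\log\Gamma_z-\log\Gamma_{\hat p}|\le\frac{2L_0}\tau\big(\norm{p-\hat p}+y\big)\le\frac{2L_0}\tau(K\gamma+x+y).
\end{equation}
A weight is a product of at most $Hm$ entries of the parameter and at most $H$ factors $\Gamma$. Hence
\[
|\omega_z|\le\omega_{\hat p}\exp\big(HK\gamma(m+2L_0/\tau)+L(x+y)\big)=\omega_{\hat p}\,e^{\eta+Lx+Ly},
\]
with or without the factors $\Gamma$. Now (ii) follows from \eqref{eq:amgm}.

If the pilot is drawn from $p$, then $\E\norm{p-\bar p}_2^2\le d/N_0\le\eta^2/L^2$, so $\E\Lambda(p)\le5\eta$. Each entry $u_j$ of $p-\bar p$ satisfies $\mathbb{P}(u_j^2>s)\le2e^{-2N_0s}$, and integration gives $\E e^{N_0u_j^2}\le3$. By convexity and $DL^2/(4\eta)\le N_0$,
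\[
\E e^{\Lambda(p)}\le e^{4\eta}\,\frac1D\sum_{j=1}^D\E e^{N_0u_j^2}\le3e^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}

\begin{proof}
For an action $a$ define
\[
G_a(p)=\Lambda(p)+\log\Gamma_{\hat p}(a\mid\sigma,t)-\log\Gamma_p(a\mid\sigma,t).
\]
By \eqref{eq:logratio} and Lemma \ref{lem:ratio}(i), $G_a\ge2\eta$ on $\cS$, and $|G_a(z)|\le2\Lambda(p)+2$ when $\norm{z-p}<\rho$. Put $R=DL^2/\eta$. We have $4\eta\le\Lambda\le2+R/4$ on $\cS$ and $L\ge20H$. Together with Lemma \ref{lem:analytic}, this shows that $\Lambda$, $G_a$, $B$ and $V$ are all $(\rho,R)$-analytic. Parts (a) and (c) now follow from Corollary \ref{cor:coins} and Lemma \ref{lem:debias} with $\delta=\eta$.

For (b), propose $a\sim\Gamma_{\hat p}(\cdot\mid\sigma,t)$, accept it with probability $e^{-G_a(p)}$ using Corollary \ref{cor:coins}, and repeat until acceptance. A round proposes and accepts $a$ with probability $e^{-\Lambda(p)}\Gamma_p(a\mid\sigma,t)$. So the output has the required law, and the expected number of rounds is $e^{\Lambda(p)}$. Each round uses fresh samples, so Wald's identity bounds the total cost.
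\end{proof}

\section{Proofs From Section \ref{sec:revenue}}

\subsection{Proof of Lemma \ref{lem:normal}}

\begin{proof}
Keep the allocation policy of the given mechanism, that is, the conditional law of its outcomes given the reports and the past outcomes. Fix agent $i$, and restrict her to strategies that ignore her past payments. Truthful reporting is such a strategy and is still optimal. In this proof $X$ is the kernel of (F1) when the others are truthful under $\bp$. By the same factorization, her expected total payment given her complete history $\sigma$ is a number $\pi(\sigma)$ that does not depend on her strategy. On histories with $X(\sigma)=0$ we set all prices to zero.

Her optimal continuation utilities are given by $A(\sigma,t)=-\pi(\sigma)$ for complete histories, and otherwise by
\[
A(\sigma,t)=\max_s\sum_oX(o\mid\sigma,s)\Big[v_i(t,o)+\sum_{t'}P_{p^i}(t'\mid t,o)A(\sigma so,t')\Big].
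\]
Let $\phi(\sigma)=\min_tA(\sigma,t)$ for $\sigma\ne\varnothing$, let $\phi(\varnothing)=\max\{0,\min_tA(\varnothing,t)\}$, and define
\[
q'(\sigma,s)=\phi(\sigma)-\sum_oX(o\mid\sigma,s)\phi(\sigma so).
\]
Under any strategy that never exits, the expected sum of these prices telescopes to $\phi(\varnothing)+\E\pi$. So the revenue does not decrease, and truthful reporting remains optimal among such strategies. Moreover $\tilde A=A-\phi$ solves the Bellman equation with prices $q'$ and terminal value zero.

We have $\tilde A\ge0$ at nonempty histories. By IR and the definition of $\phi(\varnothing)$, this also holds at $\varnothing$ for every first type of positive probability. Hence exiting never helps, and the regret under $q'$ is zero.

At every history some type has $\tilde A\le0$. Her Bellman equation, in which values and continuation utilities are nonnegative, forces $q'(\sigma,s)\ge0$ for all $s$. It follows that $\tilde A$ is at most the number of remaining periods. Under truthful play the report almost surely attains the maximum in the Bellman equation, and $\tilde A\ge0$, so the price paid is at most $H$.

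Finally let $q_i=\min\{q',H\}$. Truthful payments are unchanged. A strategy that takes an action whose price was lowered pays $H$ for it and can collect at most $H$ from then on. It does no better than exiting at that moment, so the regret is still zero.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tolls}}

\begin{proof}
All quantities in this proof are taken under $\hat\bp$, and we drop the arguments $M$ and $\hat\bp$. Let
\[
w(\sigma,s)=X(\sigma)Q(\sigma,s)>0,\qquad\mu(\sigma,s)=X(\sigma)r_{\hat p}(\sigma,s).
\]
These are the probabilities of reaching $\sigma$ and playing $s$, under truthful reporting and under $\Gamma_{\hat p}$ respectively.

As a function of the finite vector $g$, the quantity $U_{\hat p}$ is smooth by the Bellman equations. It is also a maximum over policies of affine functions of $g$, attained at $\Gamma_{\hat p}$. Its gradient is therefore $-\mu$. Since $U_{\hat p}\ge0$ and $w>0$, the function $g\mapsto U_{\hat p}+\langle w,g\rangle$ attains its minimum over $g\ge0$. At a minimizer,
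\[
\mu\le w,\qquad\langle\mu,g\rangle=\langle w,g\rangle .
\]
The first condition says that $r_{\hat p}\le Q$.

For some entropy bonus $E\in[0,H\eta]$,
\begin{equation}\label{eq:U}
U_{\hat p}=W_{\hat p}-(1-\kappa)\langle\mu,q_i\rangle-\langle\mu,g\rangle+E .
\end{equation}
Comparing with the truthful policy gives $U_{\hat p}\ge\Val_i-(1-\kappa)\Rev_i-\langle w,g\rangle$. The tolls cancel, leaving
\begin{equation}\label{eq:lowerW}
W_{\hat p}-(1-\kappa)\langle\mu,q_i\rangle\ge\Val_i-(1-\kappa)\Rev_i-H\eta .
\end{equation}
On the other hand $\Gamma_{\hat p}$ is a possible deviation in $M$, so
\[
W_{\hat p}-\langle\mu,q_i\rangle\le\Val_i-\Rev_i+\Rgt_i .
\]
Subtracting gives $\langle\mu,q_i\rangle\ge\Rev_i-(\Rgt_i+H\eta)/\kappa$. Substituting this into \eqref{eq:lowerW} proves the bound on $W_{\hat p}$. Substituting it into \eqref{eq:U} and using $g\ge0$ gives
\[
W_{\hat p}-U_{\hat p}\ge(1-\kappa)\big(\Rev_i-\Rgt_i/\kappa\big)-H\eta/\kappa .
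\]
Exiting at once is a possible deviation, so $\Rgt_i\ge\Rev_i-H$. Hence $\Rev_i-\Rgt_i/\kappa\le H$, and the factor $1-\kappa$ costs at most $\kappa H$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:truthful}}

\begin{proof}
Fix the pilots.

\emph{The law of the messages.} Feed the proxy of a truthful agent the outcomes in a history $\sigma$ with $h-1$ periods. We show by induction on $h$ that it sends the messages in $\sigma$ followed by $s$ with probability $Q(\sigma,s)$. By the induction hypothesis, or trivially if $h=1$, it sends the messages in $\sigma$ with probability $\sum_{s'}Q(\sigma,s')$. It sends them followed by $s$, with the agent active throughout, with probability
\[
e^{-\Lambda(p)}r_p(\sigma,s)=Q(\sigma,s)\alpha_p(\sigma,s).
\]
By subtraction, it sends the messages in $\sigma$ and then uses Step 3 with probability
\[
\sum_{s'}Q(\sigma,s')(1-\alpha_p(\sigma,s')).
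\]
This is the normalizing constant in Step 3. That step therefore contributes exactly $Q(\sigma,s)(1-\alpha_p(\sigma,s))$, and the two contributions add up to $Q(\sigma,s)$.

\emph{Incentives.} Suppose that all agents other than $i$ are truthful. By the previous paragraph, (F1) and (F2), the outcomes returned to proxy $i$ are governed by the kernel $X$, whatever agent $i$ does. Let her also see $\sigma$, the proxy's actions, and whether she is active. It suffices to prove the claim with this additional information, since the truthful strategy does not use it. Her past payments say nothing further about the future, because each was computed from its own fresh samples.

An inactive agent has continuation utility zero whatever she reports. We show by backward induction that an active agent of type $t$ at $\sigma$ has optimal continuation utility $V_p(\sigma,t)\ge0$, attained by truthful reporting. Her current report $t'$ affects the future only through the action drawn. By \eqref{eq:pay} and the induction hypothesis, reporting $t'$ and continuing optimally yields
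\[
\sum_a\Gamma_p(a\mid\sigma,t')\big[B_p(\sigma,t,a)-c(\sigma,a)-\tau\log\Gamma_p(a\mid\sigma,t')\big].
\]
By \eqref{eq:gibbs} this is at most $V_p(\sigma,t)$, with equality for $t'=t$.

\emph{Samples.} Steps 1 and 2 are covered by Proposition \ref{prop:exact}. For Step 3, propose $s$ with probability proportional to $Q(\sigma,s)$, accept it with probability
\[
f(p)=\frac{1-\alpha_p(\sigma,s)}2 ,
\]
and repeat until acceptance. By \eqref{eq:alpha}, $\eta/2\le f\le1/2$ on $\cS$. For $\norm{z-p}<\rho$, Lemma \ref{lem:ratio} and $r_{\hat p}\le Q$ give
\[
|\alpha_z(\sigma,s)|\le e^{1-\Lambda(p)}\,e^{\Lambda(p)+L\rho}\le e^2 .
\]
Hence $f$ is $(\rho,5)$-analytic, and Corollary \ref{cor:coins} with $\delta=\eta/2$ provides the coin. The expected number of rounds is at most $2/\eta$.

Each proxy performs $O(H)$ of these operations, and the pilots take $ndN_0$ samples. Averaging over the pilots with $\E e^{\Lambda(p)}\le3e^2$, and using $\ell\le1+m\log K$, gives the stated bound.
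\end{proof}

\section{Proofs From Section \ref{sec:welfare}}

\subsection{Proof of Theorem \ref{thm:welfare}}

\begin{proof}
Regard the agents as a single agent whose type is the profile $t=(t_1,\dots,t_n)$. This type has $nm$ coordinates, and its parameter $\bp$ has $nd$ factors. Consider the decision problem whose actions at $\sigma$ are the outcome profiles $o$ that keep $\sigma$ extendable to an element of $\cF$. The outcome equals the action, all prices are zero, there is no exit, and the value is $\frac1n\sum_iv_i(t_i,o_i)$. Take $\eta=\varepsilon/(2nH)$, and let $B,V,\Gamma$ solve the Bellman equations under $\bp$.

Let $B^{-i},V^{-i},\Gamma^{-i}$ solve the same problem with $v_i$ replaced by zero. By backward induction and the independence of the transitions, they do not depend on $t_i$. The same induction gives $V\ge V^{-i}$.

Given the reports $t$, the mechanism draws $o\sim\Gamma(\cdot\mid\sigma,t)$ and charges agent $i$ an unbiased estimate of
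\[
n\big[B(\sigma,t,o)-V(\sigma,t)-B^{-i}(\sigma,t,o)+V^{-i}(\sigma,t)\big]=n\tau\log\frac{\Gamma(o\mid\sigma,t)}{\Gamma^{-i}(o\mid\sigma,t)} .
\]
Proposition \ref{prop:exact} and Lemma \ref{lem:ratio} give the sample bound. The expected payment is $n\tau$ times a Kullback--Leibler divergence, so it is nonnegative. The entropy bonus lies in $[0,H\eta]$, so the welfare is at least $\OPT_W(\bp)-nH\eta$.

We show by backward induction that, at the true profile $t$, agent $i$'s optimal continuation utility is $n[V(\sigma,t)-V^{-i}(\sigma,t)]\ge0$ and is attained by truthful reporting. By the induction hypothesis, her current value plus her optimal future utility after the outcome $o$ is $n[B(\sigma,t,o)-B^{-i}(\sigma,t,o)]$. Suppose her report makes the reported profile $t'$. Since $B^{-i}$ and $V^{-i}$ take the same values at $t$ and $t'$, her utility is
\[
n\sum_o\Gamma(o\mid\sigma,t')\big[B(\sigma,t,o)-\tau\log\Gamma(o\mid\sigma,t')\big]-nV^{-i}(\sigma,t).
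\]
The claim follows from \eqref{eq:gibbs}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
There is one good, which can be delivered in period 1, in period 2, or not at all. The two deliveries are distinct outcomes. The first type consists of $m$ draws from the first factor, which we take to be a fair coin. It encodes a number $u\in\{k2^{-m}:0\le k<2^m\}$, the value of early delivery. The second type is independent of the past. Its first coordinate is drawn from the second factor and sets the value of late delivery to $w=1$ with probability $b$, and to $w=1/2$ otherwise. Its other coordinates are fair coins that do not affect values. We compare
\[
b_0=1/4\qquad\text{and}\qquad b_1=1/4+2^{3-m}\le1/2 .
\]

Suppose that one mechanism is BIC and within $1/256$ of the optimal welfare for both parameters. For the first report $u$, let $x(u)$ be the probability of early delivery. For the reports $u$ and $w$, with the other coordinates reported truthfully, let $y_w(u)$ be the probability of late delivery and let $\pi_w(u)$ be the expected total payment. None of these depends on $b$, and $x+y_w\le1$. Put
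\[
A_w=wy_w-\pi_w,\qquad J=A_1-A_{1/2}.
\]
The two possible lies about $w$ are unprofitable, which gives
\begin{equation}\label{eq:rent}
y_{1/2}(u)/2\le J(u)\le y_1(u)/2 .
\end{equation}

An agent of type $u$ who reports $u'$ and is then truthful obtains $ux(u')+A_{1/2}(u')+bJ(u')$. Take $u'=u+2^{-m}$, and write $\partial$ for the increment from $u$ to $u'$. The two constraints between these types read
\[
-u'\,\partial x\le\partial A_{1/2}+b\,\partial J\le-u\,\partial x .
\]
They hold for both $b_0$ and $b_1$, so $(b_1-b_0)|\partial J|\le2^{-m}\partial x$. Summing over consecutive types and using $0\le x\le1$, we obtain
\begin{equation}\label{eq:flat}
\max J-\min J\le1/8 .
\end{equation}

Given $u$, the optimal welfare is $\max\{u,(1+b)/2\}$, and $(1+b)/2\in[5/8,3/4]$. The welfare loss given $u$ is nonnegative, and each of the events $u\ge7/8$ and $u<1/8$ has probability $1/8$. So each of them contains a type whose loss is at most $1/32$. For $u\ge7/8$ the loss is at least $(1-x(u))/8$. Such a type has $y_1\le1-x\le1/4$, and so $J\le1/8$ by \eqref{eq:rent}. For $u<1/8$ the loss is
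\[
b(1-y_1)+\frac{1-b}2(1-y_{1/2})-ux\ge\frac{1-y_{1/2}}8 .
\]
Such a type has $y_{1/2}\ge3/4$, and so $J\ge3/8$. This contradicts \eqref{eq:flat}.

No mechanism therefore succeeds for both parameters, and the learner yields a test between $b_0$ and $b_1$ with both error probabilities at most $1/3$. The Kullback--Leibler divergence between the two laws of its transcript must then be $\gtrsim1$. By the chain rule this divergence is $\lesssim(b_1-b_0)^2\,\E N$, where $N$ is the number of samples under $b_0$. Hence $\E N\gtrsim4^m$.
\end{proof}

\end{document}
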